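\documentclass[11pt, a4paper, notitlepage]{article}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{exam}{Example}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Id}{Id}

\begin{document}

\title{Locally Asymptotically Minimax Estimation of Euclidean Parameters under Singular Equality Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Klaassen and Susyanto have shown how to turn an efficient estimator in a semiparametric model into an efficient estimator under a constraint $S(\theta)=0$ whose Jacobian has full rank. We remove the rank condition. For every real analytic $S$ we construct one estimator that satisfies the constraint, is efficient at the smooth points of the zero set, and attains the exact local asymptotic minimax bound at all points, singular ones included. For merely continuous $S$ this bound can be attained up to any $\varepsilon>0$ at all points simultaneously, whereas $\varepsilon=0$ is impossible for some infinitely differentiable $S$. If the given estimator is locally uniformly efficient, the minimax bound over small fixed neighborhoods is attained exactly for every continuous $S$.

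Our main tool makes an asymptotically linear estimator asymptotically normal in total variation, without any knowledge of the size of its remainder term.
\end{abstract}

\section{Introduction}\label{intro}

We observe a random sample $X_1,\dots,X_n$ from a distribution in the regular semiparametric model
\begin{equation}\label{model}
\cP=\{P_{\theta,G}\,:\,\theta\in\Theta,\ G\in\mathcal G\},\qquad \Theta\subset\R^k \text{ open}.
\end{equation}
Two estimators are at our disposal. The first one, $\hat\theta_n$, is efficient for $\theta$ within $\cP$, so that
\begin{equation}\label{linear}
\sqrt n(\hat\theta_n-\theta)=\frac1{\sqrt n}\sum_{i=1}^n\tilde\ell(X_i)+o_p(1)
\end{equation}
under each $P_{\theta,G}$. The efficient influence function $\tilde\ell$ and its nonsingular covariance matrix $\Sigma=I^{-1}$ depend on $(\theta,G)$. The second one, $\hat I_n$, is symmetric, positive definite, and consistent for the efficient information $I$. For a continuous function $S:\Theta\to\R^d$ with nonempty zero set we consider
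\begin{equation}\label{submodel}
M=\{\theta\in\Theta\,:\,S(\theta)=0\},\qquad \cQ=\{P_{\theta,G}\,:\,\theta\in M,\ G\in\mathcal G\}.
\end{equation}
An estimator, possibly randomized, is called \emph{feasible} if it takes its values in $M$.

Theorem 3.1 of \citet{KS16} treats continuously differentiable $S$ with Jacobian $\dot S$ of rank $d$ everywhere. It provides a feasible estimator that is efficient within $\cQ$, with influence function
\begin{equation}\label{KS}
\tilde\ell-\Sigma\dot S^\top\big(\dot S\Sigma\dot S^\top\big)^{-1}\dot S\,\tilde\ell .
\end{equation}
The rank condition fails for common constraints, such as the vanishing of a product of two effects, of the tetrads of a correlation matrix, or of the minors of a coefficient matrix. At the singular points of these zero sets no feasible regular estimator exists (Lemma \ref{flat}). We therefore use the other classical formulation of efficiency, local asymptotic minimaxity, which is meaningful for every constraint.

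Most of the efficiency theory for constrained parameters concerns smooth parameter sets. See \citet{AS58} for parametric models, \citet{Hipp91} and \citet{BKRW93} for nonparametric models, \citet{KS15} for parametrized surfaces, and \citet{SLL25} for manifolds. The local minimax theory of \citet{DR21} for stochastic optimization assumes a constraint qualification. At singular points, limit distributions of constrained estimators and likelihood ratios have been described via tangent cones by \citet{Chernoff54}, \citet{Geyer94}, and \citet{Drton09}. The usual constrained estimator need not be minimax there; see Example \ref{cross}. \citet{DL26} prove a Cram\'er--Rao bound for arbitrary constraint sets, which depends on the bias and on the span of the tangent cone.

Related nonregular problems have been studied by \citet{HP12}, who rule out regular estimation of nondifferentiable functionals, and by \citet{Song14}, who obtains locally minimax estimators for a class of such functionals. \citet{YW26} attain an exact minimax constant with one estimator near points where a scalar nuisance parameter is unidentified, under uniform moment and calibration conditions.

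Our lower bounds are applications of the theory of \citet{Hajek72} and \citet{LeCam86}. Approaching such a bound with an estimator tailored to one given distribution is classical too. The problem solved here is attainment by \emph{one} feasible estimator at \emph{all} distributions in $\cQ$, for which we know no earlier solution under general singular constraints. There are two obstacles. First, minimax rules on nonconvex sets need not be continuous, and they change with $n$, while \eqref{linear} gives only weak convergence at an unknown rate. Second, minimaxity at one point may conflict with minimaxity at another. We shall remove the first obstacle completely. The second one does occur for some $C^\infty$ constraints, but never for analytic ones, and its cost can always be made arbitrarily small.

Section \ref{bounds} contains the lower bounds. In Section \ref{TV} we modify $\hat\theta_n$ so that it becomes asymptotically normal in total variation. The constrained estimator and the main theorem are in Section \ref{main}. Sections \ref{examples} and \ref{conclusion} contain examples and conclusions, and three appendices supply auxiliary results and the counterexample.

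\section{Tangent Sets and Lower Bounds}\label{bounds}

Fix $P_0=P_{\theta_0,G_0}\in\cQ$, and let $\tilde\ell$, $I$, and $\Sigma$ refer to $P_0$. As in \citet{KS16}, $\theta$ is pathwise differentiable within $\cP$. For the lower bounds, and only for them, we need least favorable submodels, as in Theorem 3.1 of \citet{KS15}.
\begin{itemize}
\item[(A)] For every $P_0\in\cQ$ there are regular parametric submodels $\{P_{\theta,\psi(\theta)}:\theta\text{ near }\theta_0\}$ of $\cP$, with $\psi(\theta_0)=G_0$, whose Fisher information matrices $I_\psi$ at $\theta_0$ come arbitrarily close to $I$.
\end{itemize}
A regular parametric model is uniformly locally asymptotically normal \citep[Proposition 2.1.2]{BKRW93}. That is, if $\theta_n\to\theta_0$ and $\Delta_n$ is the normalized sum of scores at $\theta_n$, then under $P_{\theta_n,\psi(\theta_n)}$ we have $\Delta_n\to\cN(0,I_\psi)$ in law and
\begin{equation}\label{LAN}
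\log\frac{dP^n_{\theta_n',\psi(\theta_n')}}{dP^n_{\theta_n,\psi(\theta_n)}}
=h^\top\Delta_n-\tfrac12h^\top I_\psi h+o_p(1)\quad\text{if }\sqrt n(\theta_n'-\theta_n)\to h .
\end{equation}
The loss function satisfies the following condition, which covers $|x|^2$, all other positive powers of norms, and their truncations.
\begin{itemize}
\item[(W)] The function $w:\R^k\to[0,\infty)$ is continuous and symmetric, has convex sublevel sets and at most polynomial growth, and $w(x)\to\sup w\le\infty$ as $|x|\to\infty$.
\end{itemize}
We write $w_b=\min(w,b)$. This function is uniformly continuous for $b<\infty$.

Throughout, the index of a sequence of distributions may run through any infinite set of sample sizes. Let $s_n$ and $s_0$ be the square roots of densities of $P_n=P_{\theta_n,G_n}$ and $P_0$ with respect to a common measure $\mu$. The sequence $P_n$ is \emph{local} if, for some $g\in L_2(P_0)$,
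\begin{equation}\label{local}
\sqrt n(s_n-s_0)\to\tfrac12gs_0\ \text{ in }L_2(\mu),\qquad \sqrt n(\theta_n-\theta_0)\to E_0(\tilde\ell g).
\end{equation}
Then $P_n^n$ and $P_0^n$ are mutually contiguous, and $\sqrt n(\hat\theta_n-\theta_n)\to\cN(0,\Sigma)$ under $P_n$ by Le Cam's third lemma. By pathwise differentiability, $P_{\theta_n,\psi(\theta_n)}$ is local whenever $\sqrt n(\theta_n-\theta_0)$ converges.

An estimator $T=(T_n)$ is \emph{regular} at $P_0$ if $\sqrt n(T_n-\theta_n)$ has the same limit law along all local sequences in $\cQ$. The local maximum risk of any estimator $T$ is
\begin{equation}\label{risk}
R(T,P_0)=\sup_{b<\infty}\ \sup_{(P_n)}\ \limsup_n E_{P_n}w_b\big(\sqrt n(T_n-\theta_n)\big),
\end{equation}
where $(P_n)$ ranges over the local sequences in $\cQ$. The truncation is needed because \eqref{linear} does not control moments.

We also fix a metric on $\cP$ in which the submodels from (A) are continuous, and define $R^*(T,P_0)$ by \eqref{risk} with \emph{all} sequences in $\cQ$ that converge to $P_0$. This amounts to taking the maximum risk over a fixed neighborhood of $P_0$, letting $n\to\infty$, and then shrinking the neighborhood, as in \citet{Hajek72}.

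Let $B(x,a)$ be the closed ball with center $x$ and radius $a$. For sets $D$ and $D'$ containing $0$ put
\[
d_a(D,D')=\max\Big\{\sup_{x\in D\cap B(0,a)}\dist(x,D'),\ \sup_{x\in D'\cap B(0,a)}\dist(x,D)\Big\}.
\]
We write $D_n\to D$ if $D$ is closed and $d_a(D_n,D)\to0$ for all $a$. Every sequence of sets containing $0$ has a convergent subsequence \citep[Theorems 4.10 and 4.18]{RW98}.

A subsequential limit of $\sqrt n(M-\theta_0)$ is a \emph{tangent set} at $\theta_0$. A subsequential limit of $\sqrt n(M-\theta_n)$, with $\theta_n\in M$ and $\theta_n\to\theta_0$, is a \emph{weak tangent set}; cf.\ the microsets of \citet{Furstenberg08}. The \emph{tangent cone} $C$ consists of all limits of $(\theta_j-\theta_0)/t_j$ with $\theta_j\in M$ and $t_j\downarrow0$. Taking $n_j=\lfloor t_j^{-2}\rfloor$ shows that $C$ is the union of the tangent sets.

Let $\theta_n^{\rm md}$ be the minimum distance estimator, that is, a measurable minimizer, up to $n^{-2}$, of $(\zeta-\hat\theta_n)^\top\hat I_n(\zeta-\hat\theta_n)$ over $\zeta\in M$. The next lemma shows how far the theory of regular estimators reaches. Its sufficiency part is the familiar argument of \citet{Chernoff54} and \citet{Geyer94}.

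\begin{lem}\label{flat}
A feasible estimator that is regular at $P_0$ exists if and only if $\sqrt n(M-\theta_0)$ converges to a linear space $V$. In that case $\theta_n^{\rm md}$ is regular and has influence function $\Pi\tilde\ell$, where $\Pi$ is the projection onto $V$ for the inner product $x^\top Iy$.
\end{lem}

\begin{proof}
Suppose $D_n=\sqrt n(M-\theta_0)\to V$. Let $y_n\to y$ and $I_n\to I$, and let $u_n$ minimize $(u-y_n)^\top I_n(u-y_n)$ over $D_n$ up to $1/n$. Comparison with $u=0$ shows that $u_n$ is bounded. Each of its limit points lies in $V$ and is at least as close to $y$, in the $I$-norm, as any point of $V$. Hence $u_n\to\Pi y$. By tightness,
\[
\sqrt n(\theta_n^{\rm md}-\theta_0)=\Pi\sqrt n(\hat\theta_n-\theta_0)+o_p(1).
\]
Regularity follows from contiguity, because $\lim\sqrt n(\theta_n-\theta_0)\in V$ for local sequences in $\cQ$.

Conversely, let $T$ be feasible and regular, and let $F$ be the support of its limit law. Take a tangent set $D$ and its subsequence. The portmanteau theorem gives $F\subset D$. For $h\in D$ choose $\theta_n\in M$ with $\sqrt n(\theta_n-\theta_0)\to h$. By \eqref{LAN} and the third lemma, the limit laws of $\sqrt n(T_n-\theta_0)$ under $P_0$ and $P_{\theta_n,\psi(\theta_n)}$ are mutually absolutely continuous. By regularity they differ by the shift $h$. So $F+h=F$ for every $h\in C$. The additive group generated by the cone $C$ is its linear span $V$. Thus $F+V=F\subset D\subset V$, which forces $D=V$ for every tangent set $D$.
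\end{proof}

The bounds for arbitrary feasible estimators involve one observation $Y=h+Z$ with $Z\sim\cN(0,\Sigma)$. For a randomized rule $\delta$, a Borel set $D\subset\R^k$, and a nonempty set $A\subset D$ we define
\[
r_b(\delta,h,\Sigma)=Ew_b\big(\delta(h+Z)-h\big),\qquad
\rho_b(A,D,\Sigma)=\inf_{\delta}\sup_{h\in A}r_b(\delta,h,\Sigma),
\]
where the infimum is over rules with values in $D$. The index $b=\infty$ is omitted. Translating $A$ and $D$ by the same vector does not change $\rho_b$. Put
\begin{align}
\beta(P_0)&=\sup\{\rho(D,D,\Sigma)\,:\,D\text{ is a tangent set at }\theta_0\},\\
\beta^*(P_0)&=\sup\{\rho(D,D,\Sigma)\,:\,D\text{ is a weak tangent set at }\theta_0\}.
\end{align}

\begin{lem}\label{limitrule}
Let $T$ be feasible, let $\psi$ be as in {\rm(A)}, and let $\theta_n\in M$ satisfy $\theta_n\to\theta_0$ and $\sqrt n(M-\theta_n)\to D$. There are a $D$-valued rule $\delta$ and a subsequence along which
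\[
r_b(\delta,h,I_\psi^{-1})\le\lim_nE_{\theta_n',\psi(\theta_n')}\,w_b\big(\sqrt n(T_n-\theta_n')\big)
\]
whenever $b<\infty$ and $\sqrt n(\theta_n'-\theta_n)\to h\in D$.
\end{lem}

\begin{proof}
View $\Gamma_n=\sqrt n(T_n-\theta_n)$ as an element of the compact space $\R^k\cup\{\infty\}$. Along a subsequence, $(\Gamma_n,\Delta_n)$ converges in law under $P_{\theta_n,\psi(\theta_n)}$ to some $(\Gamma,\Delta)$, and $\Gamma\in D\cup\{\infty\}$ almost surely. By (W), $w_b$ extends continuously to $\infty$ with value $\sup w_b$. By \eqref{LAN} and the third lemma, the limit in the assertion equals
\[
E\,w_b(\Gamma-h)\exp\big(h^\top\Delta-\tfrac12h^\top I_\psi h\big).
\]
The exponential is the density of $\cN(h,I_\psi^{-1})$ with respect to $\cN(0,I_\psi^{-1})$ at $Y=I_\psi^{-1}\Delta$. Let $\delta(y)$ be drawn from the conditional law of $\Gamma$ given $Y=y$, with $\infty$ replaced by $0\in D$. This replacement does not increase the loss.
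\end{proof}

\begin{cor}\label{lower}
Every feasible $T$ satisfies $R(T,P_0)\ge\beta(P_0)$ and $R^*(T,P_0)\ge\beta^*(P_0)$.
\end{cor}

\begin{proof}
For a tangent set $D$ apply Lemma \ref{limitrule} with $\theta_n=\theta_0$. Every $h\in D$ is obtained from a sequence $\theta_n'\in M$. Letting $b\to\infty$ gives $R(T,P_0)\ge\rho(D,D,I_\psi^{-1})$. Now let $I_\psi\to I$ and use Lemma \ref{gauss}(ii) in Appendix \ref{appGauss}. For $R^*$ use general sequences $\theta_n\to\theta_0$ in $M$.
\end{proof}

\section{Asymptotic Normality in Total Variation}\label{TV}

We want to apply arbitrary normal location rules to an estimator of $\theta$. It is well known that adding normal noise turns weak convergence into convergence in total variation, provided the noise vanishes slowly enough. How slowly depends on the remainder in \eqref{linear}, and hence on the unknown distribution. We avoid this by making half of the estimator a sum of bounded, conditionally independent terms. The unknown bias of these terms is cancelled by subtracting the same sum over the other half of the sample. Applying a given estimator to subsamples goes back at least to \citet{Klaassen87}, and \citet{KS15} use blocks to estimate $I$.

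Call a sequence $P_n=P_{\theta_n,G_n}$ with $\theta_n\to\theta_0$ \emph{good} if there are functions $\ell_n$ with
\[
E_{P_n}\ell_n=0,\qquad E_{P_n}\ell_n\ell_n^\top\to\Sigma,\qquad \lim_{a\to\infty}\limsup_nE_{P_n}|\ell_n|^2\mathbf 1\{|\ell_n|>a\}=0,
\]
such that for all $m=m_n\to\infty$ with $m\le n$ we have, under $P_n$,
\begin{equation}\label{good}
\sqrt m(\hat\theta_m-\theta_n)=\frac1{\sqrt m}\sum_{i=1}^m\ell_n(X_i)+o_p(1),\qquad \hat I_m=I+o_p(1).
\end{equation}
If all sequences in $\cQ$ converging to $P_0$ are good, we say that $(\hat\theta_n,\hat I_n)$ is \emph{uniformly efficient} at $P_0$. That is an extra assumption. For local sequences nothing beyond \eqref{linear} and the consistency of $\hat I_n$ is needed.

\begin{lem}\label{localgood}
Every local sequence is good.
\end{lem}

\begin{proof}
We have $nt_n^{-2}E_0|\tilde\ell|^2\mathbf 1\{|\tilde\ell|>t_n\}\to0$ for $t_n=\eta\sqrt n$ and every $\eta>0$. Hence this also holds for some $t_n\to\infty$ with $t_n=o(\sqrt n)$. For $f_n=\tilde\ell\,\mathbf 1\{|\tilde\ell|\le t_n\}$ it follows that $nP_0(f_n\ne\tilde\ell)\to0$ and $\sqrt nE_0f_n\to0$. The identity $s_n^2-s_0^2=2s_0(s_n-s_0)+(s_n-s_0)^2$ and \eqref{local} give
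\[
\sqrt nE_{P_n}f_n=E_0(\tilde\ell g)+o(1)+O(t_n/\sqrt n)=\sqrt n(\theta_n-\theta_0)+o(1).
\]
Moreover $f_n(s_n-s_0)\to0$ in $L_2(\mu)$, so $f_ns_n\to\tilde\ell s_0$ in $L_2(\mu)$. Therefore $\ell_n=f_n-E_{P_n}f_n$ satisfies the moment conditions. Finally, \eqref{good} follows from \eqref{linear}, the consistency of $\hat I_m$, contiguity, and the last display.
\end{proof}

For large $n$ let
\[
m=\lfloor n^{1/2}\rfloor,\qquad J=\lfloor n^{1/4}\rfloor,\qquad K=\lfloor n/(2m)\rfloor-J,\qquad N=Km .
\]
Note that $2N/n\to1$. Divide the first $2(J+K)m$ observations into blocks of size $m$. For a vector $x$ write $[x]_\tau$ for its projection onto $B(0,\tau)$.
\begin{enumerate}
\item From the first $J$ blocks compute $\hat\theta'=\hat\theta_{Jm}$ and $\hat I_{Jm}$. Let $\hat\Sigma_n$ be a positive definite matrix with rational entries within $1/n$ of $\hat I_{Jm}^{-1}$. For $i>J$ put $Y_i=\sqrt m(\hat\theta_{m,i}-\hat\theta')$, where $\hat\theta_{m,i}$ is computed from block $i$.
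\item Let $\hat\tau$ be the largest integer $\tau\in[0,\log n]$ with
\[
\hat q(\tau):=\frac1J\sum_{i=J+1}^{2J}\big|[Y_i]_\tau\big|^2\le\tr\hat\Sigma_n ,
\]
and put $U_i=[Y_i]_{\hat\tau}$ for $i>2J$.
\item Split the remaining blocks into two groups $\mathcal B_1$ and $\mathcal B_2$ of $K$ blocks each. Compute $\hat\theta_N$ from the observations in $\mathcal B_1$. With $\xi$ an independent standard normal vector, define
\begin{equation}\label{star}
\theta_n^*=\hat\theta_N+\frac1{2K\sqrt m}\Big(\sum_{i\in\mathcal B_2}U_i-\sum_{i\in\mathcal B_1}U_i\Big)+\frac{\xi}{\sqrt n\log n}.
\end{equation}
\end{enumerate}
We write $\mathcal L$ for the law under $P_n$, and $\|\cdot\|$ for the total variation distance, normalized as a supremum over events.

\begin{thm}\label{thmTV}
Along every good sequence, $\sqrt n(\theta_n^*-\hat\theta_n)=o_p(1)$ and
\begin{equation}\label{tvconv}
\big\|\mathcal L\big(\hat\Sigma_n,\sqrt n(\theta_n^*-\theta_n)\big)-\mathcal L(\hat\Sigma_n)\otimes\cN(0,\Sigma)\big\|\to0 .
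\end{equation}
\end{thm}

\begin{proof}
Let $L_i$ be $m^{-1/2}$ times the sum of $\ell_n$ over block $i$. Then $L_i\to\cN(0,\Sigma)$ in law and $E|L_i|^2\to\tr\Sigma$. Since $\sqrt m(\hat\theta'-\theta_n)=O_p(J^{-1/2})$, we have $Y_i-L_i=o_p(1)$. Let $\cF$ be generated by the first $2J$ blocks. Given $\cF$, the pairs $(U_i,L_i)$ with $i>2J$ are i.i.d. We first show that
\begin{equation}\label{L2}
e_n:=E\big(|U_i-L_i|^2\,\big|\,\cF\big)=o_p(1),\qquad i>2J .
\end{equation}

Put $q(\tau)=E(|[Y_i]_\tau|^2\,|\,\cF)$ for $i>2J$. Given the first $J$ blocks, $\hat q(\tau)$ has mean $q(\tau)$ and variance at most $\tau^4/J$. Thus
\[
E\max_{\tau\le\log n}|\hat q(\tau)-q(\tau)|^2\le(1+\log n)^5/J\to0 .
\]
Let $\gamma(\tau)=\tr\Sigma-E|[Z]_\tau|^2$, which is positive and tends to $0$ as $\tau\to\infty$. For fixed $\tau$, bounded convergence gives $E|[Y_i]_\tau-[L_i]_\tau|^2\to0$, and hence $q(\tau)\to\tr\Sigma-\gamma(\tau)$ in probability. As $\hat\Sigma_n$ is consistent, we conclude that $\hat\tau\to\infty$ in probability and $q(\hat\tau)\le\tr\Sigma+o_p(1)$.

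Now use the inequality $|x-[x]_\tau|^2\le|x|^2-|[x]_\tau|^2$. On the event $\{\hat\tau\ge\tau\}$ we have $[U_i]_\tau=[Y_i]_\tau$, so
\[
E\big(|U_i-[Y_i]_\tau|^2\,\big|\,\cF\big)\le q(\hat\tau)-q(\tau)\le\gamma(\tau)+o_p(1).
\]
Likewise $E|L_i-[L_i]_\tau|^2\le\gamma(\tau)+o(1)$. Hence $e_n\le6\gamma(\tau)+o_p(1)$ for every $\tau$, which proves \eqref{L2}. In particular, the conditional covariance matrix $\Sigma_n$ of $U_i$ tends to $\Sigma$ in probability.

For $j=1,2$ put
\[
H_j=\frac1{\sqrt K}\sum_{i\in\mathcal B_j}\big(U_i-E(U_i\,|\,\cF)\big),\qquad
\Lambda_j=\frac1{\sqrt K}\sum_{i\in\mathcal B_j}L_i .
\]
Then $E(|H_j-\Lambda_j|^2\,|\,\cF)\le e_n$, so $H_j=\Lambda_j+o_p(1)$. The conditional means of the $U_i$ cancel in \eqref{star}. With $a_n=\frac12\sqrt{n/N}\to2^{-1/2}$ we obtain
\begin{equation}\label{decomp}
\sqrt n(\theta_n^*-\theta_n)=W_n+a_nH_2+\xi/\log n,
\end{equation}
where, by \eqref{good},
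\[
W_n=\sqrt n(\hat\theta_N-\theta_n)-a_nH_1=a_n\Lambda_1+o_p(1).
\]
So \eqref{decomp} equals $a_n(\Lambda_1+\Lambda_2)+o_p(1)=n^{-1/2}\sum_{i=1}^n\ell_n(X_i)+o_p(1)$. This proves the first assertion.

Next condition on $\cF$ and the observations in $\mathcal B_1$, which fixes $\hat\Sigma_n$ and $W_n$. For a Borel set $A$, the function $f(x)=P(x+\xi/\log n\in A)$ has third derivatives of order $(\log n)^3$, uniformly in $x$ and $A$. The $K$ summands of $H_2$ are independent, centered, and bounded by $2K^{-1/2}\log n$. Following Lindeberg, replace them one by one by normal vectors with the same covariance. By Taylor's formula this changes the expectation of $f(a_nH_2)$ by $O(K^{-1/2}(\log n)^6)=o(1)$, uniformly in $A$. Thus the conditional law of $a_nH_2+\xi/\log n$ is within total variation distance $o(1)$ of
\[
\cN\big(0,\ a_n^2\Sigma_n+(\log n)^{-2}\Id\big),
\]
and therefore within $o_p(1)$ of $\cN(0,\Sigma/2)$.

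Consequently, the first law in \eqref{tvconv} is within $o(1)$ of $\mathcal L(\hat\Sigma_n,W_n+Z')$, where $Z'\sim\cN(0,\Sigma/2)$ is independent of the data. A normal law is continuous in total variation as a function of its mean, so $W_n$ may be replaced by $a_n\Lambda_1$. Finally, $a_n\Lambda_1+Z'$ is independent of $\hat\Sigma_n$. Its density converges pointwise to that of $\cN(0,\Sigma)$, because $a_n\Lambda_1\to\cN(0,\Sigma/2)$ in law. Scheff\'e's lemma completes the proof.
\end{proof}

\section{Minimax Estimator under Arbitrary Equality Constraints}\label{main}

We patch local minimax rules together with the help of a rough preliminary estimate, an idea due to Le Cam; see \citet{LeCam86}. Let a nonempty Borel set $D$, a positive definite matrix $\Sigma$, and $c\ge2$ be given. For each $x$ in the lattice $k^{-1}\mathbb Z^k$ put $A_x=D\cap B(x,c+1)$, and choose a $D$-valued rule $\delta_x$ with
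\[
\sup_{h\in A_x}r(\delta_x,h,\Sigma)\le\rho(A_x,D,\Sigma)+1/c .
\]
If $A_x$ is empty, any $D$-valued rule will do. The rule $\delta_{D,\Sigma,c}$ draws $\upsilon$ uniformly from $B(0,1)$, rounds $Y+c\upsilon$ to a nearest lattice point $x$, and returns $\delta_x(Y)$.

\begin{lem}\label{patch}
For all $h\in D$ and $b<\infty$,
\[
r_b(\delta_{D,\Sigma,c},h,\Sigma)\le\rho\big(D\cap B(h,3c),D,\Sigma\big)+\big(1+bk\sqrt{\tr\Sigma}\,\big)/c .
\]
\end{lem}

\begin{proof}
The uniform laws on $B(h+z,c)$ and $B(h,c)$ are at total variation distance at most $1-(1-|z|/c)_+^k\le k|z|/c$. Replacing $Y+c\upsilon$ by $h+c\upsilon$ therefore changes $r_b$ by at most $bkE|Z|/c$. After this replacement $x$ is independent of $Y$, and $h\in A_x\subset D\cap B(h,3c)$.
\end{proof}

Call $\theta\in M$ \emph{smooth} if $M$ is an embedded $C^1$ submanifold near $\theta$, and let $M_s$ be the set of the other points of $M$. With $c_n=\log n$ our estimators are
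\begin{equation}\label{dagger}
\theta_n^\dagger=\frac1{\sqrt n}\,\delta_{\sqrt nM,\hat\Sigma_n,c_n}\big(\sqrt n\,\theta_n^*\big)
\end{equation}
and
\begin{equation}\label{final}
\tilde\theta_n=\begin{cases}\theta_n^{\rm md}&\text{if }\dist(\hat\theta_n,M_s)>n^{-1/4},\\ \theta_n^\dagger&\text{otherwise,}\end{cases}
\end{equation}
with $\dist(\cdot,\emptyset)=\infty$. Both are feasible. They are measurable because $\hat\Sigma_n$ takes countably many values. They use $\hat\theta_n$, $\hat I_n$, $S$, and $w$, and nothing else about the model.

\begin{thm}\label{thmmain}
Let $\cP$ and $\cQ$ be as in \eqref{model} and \eqref{submodel} with $S$ continuous. Let $\hat\theta_n$ be efficient within $\cP$, let $\hat I_n$ be consistent, and assume {\rm(A)} and {\rm(W)}.
\begin{itemize}
\item[\rm(a)] If $\theta_0$ is smooth, then $\tilde\theta_n$ is regular at $P_0$ with influence function $\Pi\tilde\ell$, and $R(\tilde\theta,P_0)=\beta(P_0)=Ew(\Pi Z)$. In particular this holds if $S$ is $C^1$ with $\dot S(\theta_0)$ of rank $d$, and then $\Pi\tilde\ell$ equals \eqref{KS}.
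\item[\rm(b)] If $S$ is real analytic, with Jacobian of arbitrary rank, then
\[
R(\tilde\theta,P_0)=\beta(P_0)=\rho(C,C,\Sigma)\quad\text{for every }P_0\in\cQ .
\]
\item[\rm(c)] For every $\varepsilon>0$ there is one feasible estimator $T$ with
\[
R(T,P_0)\le\beta(P_0)+\varepsilon\quad\text{for every }P_0\in\cQ .
\]
\item[\rm(d)] We have $R^*(\theta^\dagger,P_0)=\beta^*(P_0)$ for every $P_0\in\cQ$ at which $(\hat\theta_n,\hat I_n)$ is uniformly efficient.
\item[\rm(e)] There are a normal location model, a loss satisfying {\rm(W)}, and a $C^\infty$ function $S$ for which no feasible estimator satisfies $R(T,P_0)=\beta(P_0)$ at every $P_0\in\cQ$.
\end{itemize}
\end{thm}

\begin{proof}
Part (e) is proved in Appendix \ref{appCounter}. In view of Corollary \ref{lower}, only upper bounds on the risks are needed in the other parts.

\emph{Part (a).} Since $\dist(\theta_0,M_s)>0$, we have $\tilde\theta_n=\theta_n^{\rm md}$ with probability tending to one along local sequences. The sets $\sqrt n(M-\theta_0)$ converge to the tangent space $V$ of $M$. Lemma \ref{flat} gives regularity and the influence function, and hence $R(\tilde\theta,P_0)=Ew(\Pi Z)$. For $h\in V$ the statistic $\Pi Y$ is sufficient. In a full normal location model the observation itself is minimax for every symmetric loss with convex sublevel sets \citep[Proposition 8.6]{Vaart98}. So $\beta(P_0)=\rho(V,V,\Sigma)=Ew(\Pi Z)$. In the full rank case the implicit function theorem shows that $\theta_0$ is smooth with $V=\ker\dot S(\theta_0)$. Then $\Pi=\Id-\Sigma\dot S^\top(\dot S\Sigma\dot S^\top)^{-1}\dot S$.

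\emph{A risk bound.} Let $P_n$ be a good sequence in $\cQ$ and put $D_n=\sqrt n(M-\theta_n)$. Let $\delta_{n,\Sigma'}$ be any rules, indexed by $n$ and the possible values $\Sigma'$ of $\hat\Sigma_n$, and let $T_n=n^{-1/2}\delta_{n,\hat\Sigma_n}(\sqrt n\theta_n^*)$. Theorem \ref{thmTV} and $\|\cN(0,\hat\Sigma_n)-\cN(0,\Sigma)\|=o_p(1)$ imply, for $b<\infty$,
\begin{equation}\label{transfer}
E_{P_n}w_b\big(\sqrt n(T_n-\theta_n)\big)=E_{P_n}r_b\big(\delta_{n,\hat\Sigma_n},\sqrt n\theta_n,\hat\Sigma_n\big)+o(1).
\end{equation}
We apply this to \eqref{dagger}. By $r_b\le b$, Lemma \ref{patch}, and Lemma \ref{gauss}(ii),
\begin{equation}\label{oracle}
E_{P_n}w_b\big(\sqrt n(\theta_n^\dagger-\theta_n)\big)\le\rho\big(D_n\cap B(0,3c_n),D_n,\Sigma\big)+o(1).
\end{equation}

\emph{Part (b).} Put $D_n^0=\sqrt n(M-\theta_0)$. By Lemma \ref{analytic} and scaling, there is an $\alpha>0$ with
\[
d_{8c_n}(D_n^0,C)=O\big(c_n(c_n/\sqrt n)^\alpha\big)\to0 .
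\]
So $C$ is the only tangent set, and $\beta(P_0)=\rho(C,C,\Sigma)$. By (a) we may assume $\theta_0\in M_s$. Along a local sequence in $\cQ$ we then have $\tilde\theta_n=\theta_n^\dagger$ with probability tending to one, and \eqref{oracle} applies by Lemma \ref{localgood}. The set $D_n$ is a translate of $D_n^0$ by a bounded vector. Hence the right hand side of \eqref{oracle} is eventually at most $\rho(D_n^0\cap B(0,4c_n),D_n^0,\Sigma)+o(1)$. By Lemma \ref{gauss}(iii) its upper limit is at most $\rho(C,C,\Sigma)$.

\emph{Part (c).} Assume $\varepsilon<1$. Let $\cK_j$ be the set of symmetric matrices with eigenvalues in $[1/j,j]$. Take $b_j$ from Lemma \ref{gauss}(i) for $\cK_j$ and $\varepsilon/2$. Then take $c^{(j)}\ge2$ with $(1+b_jk\sqrt{kj})/c^{(j)}\le\varepsilon/2$. Given $\Sigma'$, let $j$ be the least index with $\Sigma'\in\cK_j$, and let $\delta_{n,\Sigma'}$ be the modification of $\delta_{\sqrt nM,\Sigma',c^{(j)}}$ from Lemma \ref{gauss}(i). Together with Lemma \ref{patch} that lemma yields
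\[
r(\delta_{n,\Sigma'},h,\Sigma')\le\rho\big(\sqrt nM\cap B(h,3c^{(j)}),\sqrt nM,\Sigma'\big)+\varepsilon,\qquad h\in\sqrt nM .
\]
Let $T$ be the corresponding estimator, which does not depend on $P_0$. Along a local sequence in $\cQ$, the matrix $\hat\Sigma_n$ lies in a fixed $\cK_j$ with probability tending to one. By \eqref{transfer} and Lemma \ref{gauss}(ii) there is a constant $a$ with
\[
E_{P_n}w_b\big(\sqrt n(T_n-\theta_n)\big)\le\rho\big(D_n^0\cap B(0,a),D_n^0,\Sigma\big)+\varepsilon+o(1).
\]
Every subsequence has a further subsequence along which $D_n^0$ converges to a tangent set. By Lemma \ref{gauss}(iii) the upper limit is at most $\beta(P_0)+\varepsilon$.

\emph{Part (d).} Now \eqref{oracle} holds for every sequence $P_n\to P_0$ in $\cQ$. Fix $\varepsilon>0$. Apply Lemma \ref{gauss}(i), and then Lemma \ref{patch} with a large constant $c$, to obtain
\[
\rho\big(D_n\cap B(0,3c_n),D_n,\Sigma\big)\le\sup_{h\in D_n\cap B(0,3c_n)}\rho\big(D_n\cap B(h,3c),D_n,\Sigma\big)+\varepsilon .
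\]
Let $h_n$ attain the supremum up to $1/n$. The points $\theta_n'=\theta_n+h_n/\sqrt n$ lie in $M$ and converge to $\theta_0$. So all subsequential limits of $D_n-h_n=\sqrt n(M-\theta_n')$ are weak tangent sets. By Lemma \ref{gauss}(iii) the upper limit of the supremum is at most $\beta^*(P_0)$. Finally let $\varepsilon\downarrow0$.
\end{proof}

\begin{rem}
If $\dot S$ has full rank everywhere, then $M_s$ is empty, and $\tilde\theta_n$ is asymptotically equivalent to the estimator of \citet{KS16}. This equivalence uses neither (A) nor (W). Parts (b) and (c) need no more from $\hat\theta_n$ and $\hat I_n$ than their theorem does: no rates, no uniformity, and no moments beyond $E_0|\tilde\ell|^2<\infty$.
\end{rem}

\begin{rem}
By Corollary \ref{lower} and (c), $\beta(P_0)$ is the exact infimum of $R(T,P_0)$ over feasible estimators, for every constraint. By (e), analyticity in (b) cannot be weakened to infinite differentiability, and $\varepsilon$ cannot be removed from (c).
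\end{rem}

\begin{rem}
Every relatively closed subset of $\Theta$ is the zero set of a continuous function. So (c) and (d) also cover weak inequality constraints. Part (b) holds too when $M$ is described locally by finitely many analytic equalities and weak inequalities, since Appendix \ref{appAnalytic} applies unchanged.
\end{rem}

\begin{rem}
Near singular points $\tilde\theta_n$ is randomized and depends on the loss. Computing it requires the approximate solution of one normal minimax problem, with the mean in a ball of radius $1+\log n$. We do not have a closed form for $\rho(C,C,\Sigma)$ in general.
\end{rem}

\section{Examples}\label{examples}

In each of the following examples the Jacobian of the constraint vanishes at $\theta_0=0$.

\begin{exam}\textbf{Gaussian copula with vanishing tetrads}

Let $\theta=(\theta_{12},\dots,\theta_{34})$ consist of the six correlations of a four-dimensional Gaussian copula with unknown continuous marginals. The normal scores rank correlations are efficient, and normal marginals with unknown variances are least favorable; see \citet{KW97}, \citet{HNW14}, and Example 5.2 of \citet{KS15}. So (A) holds. The matrix $I$ is a continuous function of $\theta$ alone and can be estimated by substitution.

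A one-factor structure implies the constraints
\[
\theta_{12}\theta_{34}=\theta_{13}\theta_{24}=\theta_{14}\theta_{23}.
\]
At independence the tangent cone is the full solution set of these equations. It contains all coordinate axes but differs from $\R^6$. By Lemma \ref{flat} no feasible estimator is regular there. Theorem \ref{thmmain}(b) yields a feasible estimator that is locally asymptotically minimax throughout the submodel and efficient at all its smooth points.
\end{exam}

\begin{exam}\label{cross}\textbf{One of two effects vanishes}

Let $S(\theta)=\theta_1\theta_2$, $\theta_0=0$, $\Sigma=\Id$, and $w(x)=|x|^2$. The cone $C$ is the union of the two axes. Let $p$ be the nearest point map onto $C$, which is unique almost everywhere. The first part of the proof of Lemma \ref{flat} shows that $R(\theta^{\rm md},P_0)=\sup_{h\in C}r(p,h,\Id)$. We claim that this exceeds $\beta(P_0)$.

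The risk of $p$ equals $E\max(Z_1^2,Z_2^2)=1+2/\pi$ at $h=0$. It tends to $1$ as $|h|\to\infty$, by dominated convergence with $|p(Y)-h|\le2|Z|$. So it is at most $3/2<1+2/\pi$ outside some ball $B(0,a)$. Since $|p(Y)|^2=Y^\top p(Y)$ and nearest point maps are monotone, for $h\in C$ we have
\[
E\,(p(Y)-h)^\top p(Y)=E\,Z^\top\big(p(h+Z)-p(h)\big)>0 .
\]
By continuity and compactness there are $t,\gamma>0$ such that $E(p(Y)-h)^\top p(Y)\mathbf 1\{|Y|\le t\}\ge\gamma$ on $C\cap B(0,a)$. The $C$-valued rule $(1-\lambda\mathbf 1\{|Y|\le t\})p(Y)$ has risk at most $r(p,h,\Id)-2\lambda\gamma+\lambda^2t^2$ on this set, and at most $3/2+O(\lambda)$ on the rest of $C$. A small $\lambda>0$ proves the claim.

Hence $\tilde\theta_n$ has strictly smaller local maximum risk than the minimum distance estimator. In the normal location model the latter is the restricted maximum likelihood estimator.
\end{exam}

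\begin{exam}\textbf{Normal mean on a cusp}

Let $X_i\sim\cN(\theta,\Id)$, $S(\theta)=\theta_2^2-\theta_1^3$, and $w(x)=|x|^2$. At the origin $C$ is a half-line, so $\beta(P_0)=1$, the minimax risk for a nonnegative normal mean. The centers $\theta_n=(t_n,t_n^{3/2})$ with $2\sqrt n\,t_n^{3/2}=1$ produce the weak tangent set $\R\times\{-1,0\}$. Product priors show that
\[
\beta^*(P_0)\ge1+\rho(\{-1,0\},\{-1,0\},1)>1 .
\]
So the two bounds can differ. The sample mean is uniformly efficient, and hence they are attained by $\tilde\theta_n$ and $\theta_n^\dagger$, respectively.
\end{exam}

\section{Conclusion}\label{conclusion}

Under any continuous equality constraint, the local asymptotic minimax risk of feasible estimators is the largest normal minimax risk over the tangent sets of the zero set. An efficient unconstrained estimator and a consistent estimator of the information suffice to come within any $\varepsilon>0$ of this risk everywhere at once. For analytic constraints of any rank they suffice to attain it exactly, and this can fail for $C^\infty$ constraints. The passage from the normal problem to the semiparametric one rests on Theorem \ref{thmTV}, which involves neither the constraint nor the loss.

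\appendix

\section{Normal Location Problems on Arbitrary Sets}\label{appGauss}

Let $\cK$ be a compact set of positive definite matrices. Put
\[
\overline w(t)=\max_{|x|\le t}w(x),\qquad \underline w(t)=\inf_{|x|\ge t}w(x),\qquad \kappa=\sup_{\Sigma\in\cK}E\,\overline w(2|Z|+1)<\infty .
\]
For a nonempty set $D$ and $\eta>0$ there is a measurable map $p_{D,\eta}:\R^k\to D$ with $|p_{D,\eta}(y)-y|\le\dist(y,D)+\eta$: take the first suitable point in a countable dense subset of $D$. For $h\in D$ we have $|p_{D,1}(h+Z)-h|\le2|Z|+1$. Hence $\rho(A,D,\Sigma)\le\kappa$ for all $A\subset D$ and $\Sigma\in\cK$.

\begin{lem}\label{gauss}
\begin{itemize}
\item[\rm(i)] For every $\varepsilon>0$ there is a finite $b$, depending only on $\varepsilon$, $w$, and $\cK$, with the following property. Every $D$-valued rule $\delta$ has a $D$-valued modification $\delta'$ such that
\[
r(\delta',h,\Sigma)\le r_b(\delta,h,\Sigma)+\varepsilon
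\]
for all $h\in D$ and $\Sigma\in\cK$ with $r_b(\delta,h,\Sigma)\le\kappa+1$. In particular, $\rho(A,D,\Sigma)\le\rho_b(A,D,\Sigma)+\varepsilon$.
\item[\rm(ii)] The functions $\Sigma\mapsto\rho(A,D,\Sigma)$, for all $A\subset D$, are equicontinuous on $\cK$.
\item[\rm(iii)] Let $D_n$ and $D$ contain $0$, with $D$ closed. If $a_n\to\infty$ and $d_{2a_n}(D_n,D)\to0$, then
\[
\limsup_n\rho\big(D_n\cap B(0,a_n),D_n,\Sigma\big)\le\rho(D,D,\Sigma).
\]
The same holds if $a_n$ is constant and $D_n\to D$.
\end{itemize}
\end{lem}

\begin{proof}
(i) For bounded $w$ take $b\ge\sup w$ and $\delta'=\delta$. Otherwise $\underline w(t)\to\infty$ as $t\to\infty$. Write $p=p_{D,1}(Y)$. Let $\delta'=\delta$ if $|\delta-p|\le2t$, and $\delta'=p$ otherwise. For $b\ge\underline w(t)$, Markov's inequality bounds the probability of the second case by
\[
\pi(t)=(\kappa+1)/\underline w(t)+P(2|Z|+1>t).
\]
In the first case $|\delta-h|\le2t+2|Z|+1$. By the Cauchy--Schwarz inequality,
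\[
r(\delta',h,\Sigma)\le r_b(\delta,h,\Sigma)+E\big(\overline w(2t+2|Z|+1)-b\big)_++\big(\pi(t)\,E\,\overline w(2|Z|+1)^2\big)^{1/2}.
\]
Choose $t$ and then $b$ so that each of the last two terms is at most $\varepsilon/2$ on $\cK$.

(ii) This follows from (i) and
\[
|\rho_b(A,D,\Sigma)-\rho_b(A,D,\Sigma')|\le b\,\|\cN(0,\Sigma)-\cN(0,\Sigma')\| .
\]

(iii) By (i) it suffices to prove the bound with $\rho_b$, $b<\infty$, on the left. Let $\eta_n=d_{2a_n}(D_n,D)$ and $p_n=p_{D_n,1/n}$. For $h\in D_n\cap B(0,a_n)$ choose $h'\in D$ with $|h-h'|\le\eta_n$. Uniformly in such $h$ and in $u\in D$,
\[
w_b(p_n(u)-h)\le w_b(u-h')+o(1).
\]
For $|u|\le2a_n$ this holds by uniform continuity, since $|p_n(u)-u|\le\eta_n+1/n$. For $|u|>2a_n$ it holds because $|u-h'|\ge a_n-\eta_n$, so that $w_b(u-h')\ge\sup w_b-o(1)$. Also $\|\cN(h,\Sigma)-\cN(h',\Sigma)\|\to0$ uniformly. So every $D$-valued rule $\delta$ satisfies
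\[
r_b(p_n\circ\delta,h,\Sigma)\le r(\delta,h',\Sigma)+o(1)
\]
uniformly in $h$, which proves the first statement. If $D_n\to D$, its hypothesis holds for radii that tend to infinity slowly enough. The second statement follows, since $\rho(A,D_n,\Sigma)$ increases with $A$.
\end{proof}

\section{Tangent Cones of Analytic Constraints}\label{appAnalytic}

The next lemma is a standard consequence of subanalytic geometry; cf.\ \citet{Drton09} for the qualitative statement for semialgebraic sets. Call a set or function \emph{definable} if it is described by a first order formula over $\R$ involving polynomials and real analytic functions restricted to compact cubes. We use the following result of \citet{Dries86}. A definable real function on an interval $(0,t_0)$ either vanishes near $0$, or is asymptotic as $t\downarrow0$ to $\lambda t^\alpha$ with $\lambda\ne0$ and $\alpha$ rational. In particular, a nonnegative definable function with lower limit $0$ at $0$ is $O(t^\alpha)$ for some $\alpha>0$.

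\begin{lem}\label{analytic}
If $S$ is real analytic and $\theta_0\in M$, then $d_1\big((M-\theta_0)/t,\,C\big)=O(t^\alpha)$ as $t\downarrow0$, for some $\alpha>0$.
\end{lem}

\begin{proof}
For small $t$ the distance is unchanged if $M$ is replaced by its intersection with a compact cube in $\Theta$ centered at $\theta_0$. So we may assume $M$ definable. Then the sets $M_t=(M-\theta_0)/t$, the cone $C$, and the function $t\mapsto d_1(M_t,C)$ are definable. It suffices to show that this function tends to $0$.

By compactness and the definition of $C$, the supremum of $\dist(x,C)$ over $x\in M_t\cap B(0,1)$ tends to $0$. For $h\in C$, the definable function $t\mapsto\dist(h,M_t)$ has lower limit $0$, and hence limit $0$. Since $\dist(h,M_t)$ is $1$-Lipschitz in $h$, this convergence is uniform on $C\cap B(0,1)$.
\end{proof}

\section{A Smooth Constraint without an Everywhere Minimax Estimator}\label{appCounter}

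We prove Theorem \ref{thmmain}(e). Let $k=1$, $X_i\sim\cN(\theta,100)$, and $w(x)=\min(|x|,1)$. We drop the variance from the notation and write $\rho(D)$ for $\rho(D,D,100)$.

\emph{The constraint.} Put $t_j=10^{-j^2}$ and $A_q=\{0,\,1,\,1+1/q,\,1+2/q\}$. Let $M$ consist of all sums $\sum_{j\ge1}a_jt_j$ whose digits satisfy
\[
a_j\in\{0,1\}\ \text{ for odd }j,\qquad a_j\in A_{q_j}\ \text{ for even }j,\qquad q_j=2+\sum_{i<j,\ i\text{ odd}}a_i .
\]
The set $M$ is compact. Like every closed set, it is the zero set of a $C^\infty$ function. The sums with all even-indexed digits zero form a Cantor set $M_0\subset M$. Call $\theta\in M_0$ \emph{terminating} if only finitely many of its digits are nonzero. The terminating points are countable and dense in $M_0$. At such a point $q_j$ eventually equals some $q$. At the other points of $M_0$ we have $q_j\to\infty$.

\emph{The tangent sets.} Let $\theta\in M_0$. If the digits of $\theta'\in M$ first differ from those of $\theta$ at place $j$, then
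\[
|\theta'-\theta-(a_j'-a_j)t_j|\le3t_{j+1},\qquad 1\le|a_j'-a_j|\le2 .
\]
Let $j(n)$ minimize $|\log(\sqrt n\,t_j)|$. Then $\sqrt n\,t_{j(n)-1}\to\infty$ and $\sqrt n\,t_{j(n)+1}\to0$, so only place $j(n)$ can contribute nonzero points to a tangent set. At a nonterminating point every tangent set therefore has at most two elements. At a terminating point the tangent sets with more than two elements are exactly the sets $sA_q$, $s>0$. They arise along $n=\lfloor s^2/t_{2j}^2\rfloor$.

\emph{The bounds.} Tossing a coin shows that $\rho(D)\le1/2$ if $D$ has at most two elements. Hence $\beta\le1/2$ at nonterminating points.

On $qA_q=\{0,q,q+1,q+2\}$ the loss is zero-one. The probabilities of a correct decision at the three nonzero points add up to at most
\[
1+2\|\cN(0,100)-\cN(1,100)\|<1.08 .
\]
So $\rho(qA_q)>0.6$. The function $s\mapsto\rho(sA_q)$ is continuous, since the finitely many losses and normal laws involved are continuous in $s$. It tends to $0$ as $s\to0$ and as $s\to\infty$. So it has a maximizer $s$. For $D=sA_q$ we obtain $\beta=\rho(D)>0.6$ at the terminating point.

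\emph{Every minimax rule $\delta$ on $D$ has $r(\delta,0)=\rho(D)$.} Suppose $r(\delta,0)<\rho(D)$. If $\delta$ almost never takes the value $0$, then for $h\in D\setminus\{0\}$
\[
r(\delta,h)\le w(2s/q)\le w(s)\le r(\delta,0)<\rho(D),
\]
which is impossible. So $\delta$ takes the value $0$ with positive probability, under every $h$. Let $\delta'$ replace this value by a uniformly chosen nonzero point of $D$. Since $w(h)\ge w(s)>\frac23w(2s/q)$, we have $r(\delta',h)<r(\delta,h)$ for every nonzero $h\in D$. Using $\delta'$ with small probability, and $\delta$ otherwise, makes all four risks smaller than $\rho(D)$. This is impossible too.

\emph{The contradiction.} Suppose a feasible $T$ attains $\beta$ at every point of $M$. The functions $f_n(\theta)=E_\theta w(\sqrt n(T_n-\theta))$ are continuous. At a terminating point $\theta$ apply Lemma \ref{limitrule} along the subsequence that produces $D$. The resulting rule $\delta$ has maximum risk at most $\beta=\rho(D)$, so it is minimax. Therefore
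\[
\limsup_nf_n(\theta)\ge r(\delta,0)=\rho(D)>0.6 .
\]
It follows that for every $n_0$ the set $\bigcup_{n\ge n_0}\{\theta\in M_0:f_n(\theta)>0.6\}$ is open and dense in $M_0$. As $M_0$ is compact and has no isolated points, Baire's theorem gives a nonterminating point in all these sets. At this point $R\ge0.6>1/2\ge\beta$, a contradiction. \qed

\begin{thebibliography}{99}

\bibitem[Aitchison and Silvey(1958)]{AS58} Aitchison, J. and Silvey, S.D. (1958). Maximum-likelihood estimation of parameters subject to restraints. \emph{Ann. Math. Statist.} 29, 813--828.

\bibitem[Bickel et~al.(1993)]{BKRW93} Bickel, P.J., Klaassen, C.A.J., Ritov, Y. and Wellner, J.A. (1993). \emph{Efficient and Adaptive Estimation for Semiparametric Models}. Johns Hopkins University Press.

\bibitem[Chernoff(1954)]{Chernoff54} Chernoff, H. (1954). On the distribution of the likelihood ratio. \emph{Ann. Math. Statist.} 25, 573--578.

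\bibitem[Do and Lozano(2026)]{DL26} Do, H. and Lozano, A. (2026). Cram\'er--Rao bound for arbitrarily constrained sets. arXiv:2601.19539.

\bibitem[van den Dries(1986)]{Dries86} van den Dries, L. (1986). A generalization of the Tarski--Seidenberg theorem, and some nondefinability results. \emph{Bull. Amer. Math. Soc.} 15, 189--193.

\bibitem[Drton(2009)]{Drton09} Drton, M. (2009). Likelihood ratio tests and singularities. \emph{Ann. Statist.} 37, 979--1012.

\bibitem[Duchi and Ruan(2021)]{DR21} Duchi, J.C. and Ruan, F. (2021). Asymptotic optimality in stochastic optimization. \emph{Ann. Statist.} 49, 21--48.

\bibitem[Furstenberg(2008)]{Furstenberg08} Furstenberg, H. (2008). Ergodic fractal measures and dimension conservation. \emph{Ergodic Theory Dynam. Systems} 28, 405--422.

\bibitem[Geyer(1994)]{Geyer94} Geyer, C.J. (1994). On the asymptotics of constrained $M$-estimation. \emph{Ann. Statist.} 22, 1993--2010.

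\bibitem[H\'ajek(1972)]{Hajek72} H\'ajek, J. (1972). Local asymptotic minimax and admissibility in estimation. \emph{Proc. Sixth Berkeley Symp. Math. Statist. Probab.} 1, 175--194.

\bibitem[Hipp(1991)]{Hipp91} Hipp, C. (1991). Efficient estimation under constraints. \emph{Kybernetika} 27, no.~2.

\bibitem[Hirano and Porter(2012)]{HP12} Hirano, K. and Porter, J.R. (2012). Impossibility results for nondifferentiable functionals. \emph{Econometrica} 80, 1769--1790.

\bibitem[Hoff et~al.(2014)]{HNW14} Hoff, P.D., Niu, X. and Wellner, J.A. (2014). Information bounds for Gaussian copulas. \emph{Bernoulli} 20, 604--622.

\bibitem[Klaassen(1987)]{Klaassen87} Klaassen, C.A.J. (1987). Consistent estimation of the influence function of locally asymptotically linear estimators. \emph{Ann. Statist.} 15, 1548--1562.

\bibitem[Klaassen and Susyanto(2015)]{KS15} Klaassen, C.A.J. and Susyanto, N. (2015). Semiparametrically efficient estimation of constrained Euclidean parameters. arXiv:1508.03416.

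\bibitem[Klaassen and Susyanto(2016)]{KS16} Klaassen, C.A.J. and Susyanto, N. (2016). Semiparametrically efficient estimation of Euclidean parameters under equality constraints. arXiv:1606.07749.

\bibitem[Klaassen and Wellner(1997)]{KW97} Klaassen, C.A.J. and Wellner, J.A. (1997). Efficient estimation in the bivariate normal copula model: normal margins are least favourable. \emph{Bernoulli} 3, 55--77.

\bibitem[Le~Cam(1986)]{LeCam86} Le Cam, L. (1986). \emph{Asymptotic Methods in Statistical Decision Theory}. Springer.

\bibitem[Rockafellar and Wets(1998)]{RW98} Rockafellar, R.T. and Wets, R.J.-B. (1998). \emph{Variational Analysis}. Springer.

\bibitem[Song(2014)]{Song14} Song, K. (2014). Local asymptotic minimax estimation of nonregular parameters with translation-scale equivariant maps. arXiv:1403.2022.

\bibitem[Sun et~al.(2025)]{SLL25} Sun, L., Lin, Z. and Liu, L. (2025). Toward an asymptotic efficiency theory on regular parameter manifolds. arXiv:2510.13703.

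\bibitem[van der Vaart(1998)]{Vaart98} van der Vaart, A.W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

\bibitem[Yang and Wu(2026)]{YW26} Yang, K. and Wu, Y. (2026). Exact global minimax risk near nonidentification. arXiv:2610.32546.

\end{thebibliography}

\end{document}
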